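# How many training environments does federated motion planning with zero-shot generalization need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the guarantees of FedGen, the federated motion planner of Yuan, Xu and Zhu, can be improved. A policy has $d$ parameters, its cost in one environment is bounded but may be discontinuous, and only the expected cost is assumed $L$-smooth. We prove that, with $n$ training environments, the minimax squared gradient norm is $\Theta(L\min\{1,\sqrt{d/n}\})$. More learners, initial states or rollouts cannot lower it. We then give a polynomial-time federated algorithm that attains this rate up to logarithmic factors by replaying its environments. It finds an $\epsilon$-stationary point from $\tilde O(dL^2\epsilon^{-4})$ environments, whereas known polynomial-time techniques give $\tilde O(d^2L^2\epsilon^{-4})$ or $O(dL^3\epsilon^{-6})$. Suppose further that each learner holds $n_0\ge d$ environments and that one starting point is close to a well-conditioned global minimizer. Then $\tilde\Theta(d)$ learners are necessary and sufficient for an optimality gap of $\tilde O(n_0^{-1/2})$, and they need to report only average costs.

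## 1 Introduction

A motion planning policy generalizes in the zero-shot sense if it works in unseen environments without further training. Such a policy is obtained by minimizing its expected cost $\eta$ over an unknown distribution of environments. A recorded environment can be replayed in a simulator many times [2], but recording a new one is expensive. The number of environments is therefore the main resource.

Yuan, Xu and Zhu [1] propose FedGen for environments that are spread over several learners. Each learner performs gradient descent on its own data, and a Cloud circulates the policy with the best score. Their Theorem 3.7 bounds the optimality gap in terms of a gradient threshold and the sampling error of a single learner. Neither the number of parameters $d$ nor the number of learners appears explicitly in the gap, although their experiments improve as learners are added.

Their model has a particular feature: $\eta$ is assumed smooth, while the cost in one environment jumps between collision and arrival. Results that require smooth or Lipschitz sample losses, e.g., [3, 4], do not apply. To the best of our knowledge, there are two classes of polynomial-time methods for reaching $\|\nabla\eta\|\le\epsilon$ in this situation.

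The first class takes finite differences on fresh data at every step. Stochastic gradient descent [5] then uses $O(dL^3\epsilon^{-6})$ environments, and the best bound we know on the number of evaluations has order $d^2\epsilon^{-6}$ [6].

The second class reuses one sample and treats its average cost as a uniform approximation of $\eta$. Papers [7, 8] develop this approach for approximate local minima. For first-order stationarity, smoothing tolerates a uniform error of order $\epsilon^2/(L\sqrt d)$, which leads to $\tilde O(d^2L^2\epsilon^{-4})$ environments. Jin, Liu, Ge and Jordan [8] prove in their setting that a polynomial loss in $d$ is unavoidable with polynomially many queries to one uniformly close function. Paper [9] recently proves a similar barrier for highly smooth, strongly convex functions.

**Contribution statement.** We determine the number of environments that the model of [1] requires, and show that querying the learners separately avoids the loss in $d$.

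- (C1) We prove a lower bound for all algorithms on planar motion planning problems. For the gradient norm it is tight up to an absolute constant (Theorem 3.1).
- (C2) We develop the polynomial-time algorithm FedHalve, which matches the bound up to logarithmic factors. It also matches the bound on the optimality gap when started near a well-conditioned minimizer (Theorem 3.2).
- (C3) We construct examples on which the local update of FedGen, with any fixed Gaussian smoothing, loses a factor $d$ in the number of environments when that number is large (Theorem 3.4).

**Distinction statement.** The recursion in FedHalve follows the robust mean estimator of Lai, Rao and Vempala [10]. That estimator trims its data, accepts the low-variance half of the space, and recurses on projections of the data. Projections cannot help here, because a single direction may carry all the noise. Our new step is to *measure again* inside the remaining subspace, where boundedness of the cost forces the total noise to shrink with the dimension.

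Batch estimates that are valid in all directions come from the median-of-means literature [11]. Evolution strategies have used principal subspaces of past gradients to save queries [12]. Theorem 3.1 uses two standard tools, Assouad's method [13] and the stability of Gibbs sampling [14]. The overfitting mechanism in Theorem 3.4 is related to the boosting attack of [15].

*Notations.* We write $\|\cdot\|$ for the 2-norm, $\mathcal B(\theta,r)$ for a closed ball, and $P_V$ for the orthogonal projection onto $V$. The letters $c,C$ denote positive absolute constants. A tilde hides logarithmic factors.

## 2 Problem Formulation

### 2.1 Motion planning with zero-shot generalization

We adopt the model of [1]. An environment $E$ consists of a disturbance $d_E$, an obstacle region and a goal region. The robot follows
$$x_{t+1}=f(x_t,u_t)+d_E(x_t,u_t)$$
under a policy $\pi_\theta$, $\theta\in\mathbb R^d$. A *sample* $\xi$ is an environment together with one initial state. Its cost is $J(\theta;\xi)\triangleq1-\exp(-t_{\rm arr})\in[0,1]$, where $t_{\rm arr}$ is the arrival time. We set $t_{\rm arr}=\infty$ if the robot collides or never arrives. A *rollout* is one evaluation of $J$.

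**Assumption 2.1** *(Sampling).* Samples are i.i.d. from an unknown distribution, $J$ is jointly measurable, and a sample can be replayed under different policies. ∎

Denote $\eta(\theta)\triangleq\mathbb E[J(\theta;\xi)]$ and $\eta_*\triangleq\inf\eta$.

**Assumption 2.2** *(Smoothness).* The gradient $\nabla\eta$ exists and is $L$-Lipschitz, where $L$ is known. ∎

Considering a gradient step of size $1/L$ gives
$$\|\nabla\eta(\theta)\|^2\le2L(\eta(\theta)-\eta_*)\le2L.\tag{1}$$
In particular, $\eta$ is Lipschitz, as [1] requires. The next assumption is needed only for upper bounds on the optimality gap. It is the local inequality behind Theorem 3.7 of [1].

**Assumption 2.3** *(Regular minimizer).* There are a global minimizer $\theta_*$ and $\alpha,r>0$ such that $\langle\nabla\eta(\theta),\theta-\theta_*\rangle\ge\alpha\|\theta-\theta_*\|^2$ on $\mathcal B(\theta_*,r)$. ∎

We call $\theta$ a *good start* if $\|\theta-\theta_*\|\le\frac r3\sqrt{\alpha/L}$.

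### 2.2 Federated learning

The learners $i\in\mathcal V$ hold $n$ environments in total. In the lower bound, an algorithm is any randomized map from the complete descriptions of these environments to a parameter $\hat\theta$. It may use any number of initial states, rollouts and messages. The upper bounds use one initial state per environment and observe only costs.

Note that $\nabla_\theta J$ vanishes wherever it exists, because each possible value of $J$ is either isolated or maximal. Gradients of $\eta$ must therefore be estimated from cost values, as in the simulations of [1].

## 3 Lower Bound and Algorithm Statement

### 3.1 The lower bound

Denote $\Delta_n\triangleq\min\{1,\sqrt{d/n}\}$.

**Theorem 3.1.** The following hold for all $d,n\ge1$ and $L>0$.

*(T1, Lower bound).* For every algorithm that uses $n$ environments, there is a planar motion planning problem with $d$ control inputs on which
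$$\mathbb E\|\nabla\eta(\hat\theta)\|^2\ge cL\Delta_n,\qquad\mathbb E[\eta(\hat\theta)-\eta_*]\ge c\Delta_n.$$
This problem satisfies Assumptions 2.1–2.3 with $\alpha=L/5$ and $r=1/(10\sqrt L)$, and the origin is a good start.

*(T2, Tightness).* There is an algorithm, not computationally efficient, with $\mathbb E\|\nabla\eta(\hat\theta)\|^2\le16L\Delta_n$ on every problem satisfying Assumptions 2.1 and 2.2. ∎

### 3.2 The FedHalve algorithm

The inputs are a batch size $n_0$, a batch count $N$, and $M$ starting points that are independent of the data. Define
$$R\triangleq\lfloor\log_2d\rfloor+1,\qquad T\triangleq\lceil\sqrt{n_0}\rceil,\qquad\delta\triangleq(L\sqrt{n_0})^{-1/2},$$
$$\tau\triangleq L\delta=\frac1{\delta\sqrt{n_0}},\qquad\epsilon_0\triangleq322\sqrt R\,\tau.$$

There are $R$ levels. Each level has its own $N$ batches of $n_0$ samples, which are disjoint and stay fixed throughout. The *score* $y^{[i]}(\theta)$ of batch $i$ is its average cost under $\pi_\theta$. One may think of each batch as a learner. A larger learner splits its data into several batches.

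Fix a point $\theta$ and a subspace $V$ of dimension $m$. A *frame* is a uniformly random orthonormal basis $e_1,\dots,e_m$ of $V$. It defines the finite difference
$$D\varphi\triangleq\sum_{j=1}^m\frac{\varphi(\theta+\delta e_j)-\varphi(\theta-\delta e_j)}{2\delta}\,e_j.$$

The vector $Dy^{[i]}$ has mean squared error $O(m\tau^2)$. Averaging over batches need not remove this error, since $\theta$ was chosen using the same batches. However, a trace bound forces the batches to agree within $O(\tau)$ on half of $V$. We will show that they are exponentially unlikely to agree on a wrong value. The Cloud therefore accepts that half and measures the other half again.

#### 3.2.1 Gradient estimation

To estimate $\nabla\eta(\theta)$, set $V=\mathbb R^d$ and $G=0$. For each level $\ell=1,\dots,R$, let $m=\dim V$ and execute the following steps.

1. *Pilot.* If $m\le n_0$, set $U=V$. Otherwise draw $N$ fresh samples $\xi_j$ with independent frames, and compute $a_j=\delta\,DJ(\cdot\,;\xi_j)$. Let $U$ be the orthogonal complement in $V$ of the top $\lfloor m/4\rfloor$ eigenvectors of $\hat A=\frac1N\sum_ja_ja_j^\top$.
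2. *Measurement.* For each batch $i$ of level $\ell$, draw an independent frame and compute $g_i=Dy^{[i]}$.
3. *Trimming.* Among the balls centered at some $g_j$ that contain at least $31N/32$ of the $g_i$, take the smallest. Let $\bar g$ be its center and $\mathcal I$ the indices it contains.
4. *Splitting.* Consider the quadratic form $Q(u)=\frac1N\sum_{i\in\mathcal I}\langle u,g_i-\bar g\rangle^2$ on $U$. Let $W$ be spanned by the eigenvectors of its $\lceil m/2\rceil$ smallest eigenvalues.
5. *Update.* Set $G\leftarrow G+P_W\bar g$ and $V\leftarrow V\cap W^\perp$.

Ties are broken by a fixed measurable rule. Each level reduces the dimension from $m$ to $\lfloor m/2\rfloor$, so the $R$ subspaces $W$ form an orthogonal decomposition of $\mathbb R^d$.

#### 3.2.2 Descent

From each starting point $\theta_0$, the Cloud performs a *run* of at most $T$ iterations. An iteration computes $G$ at the current point $\theta$. If $\|G\|\le4\epsilon_0$, the run stops. Otherwise it moves to the point nearest to $\theta-G/L$ in the grid
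$$\theta_0+\frac{\epsilon_0}{L\sqrt d}\,\mathbb Z^d.$$
The runs proceed in parallel and share the pilot samples of each iteration and level.

#### 3.2.3 Selection

Among the $M$ final points, the Cloud picks the one with the smallest average score over all batches. It sends this point $\hat\theta$ to every learner, so consensus is exact.

### 3.3 Performance guarantees

**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 hold. Let $\gamma\in(0,1)$ and $N\ge C_0\,d\log(2dn_0M/\gamma)$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\gamma$, the following hold.

*(T3, Monotone improvement).* Every move decreases $\eta$, and every run meets its stopping test.

*(T4, Stationarity).* $\|\nabla\eta(\hat\theta)\|^2\le25\epsilon_0^2\le CLR/\sqrt{n_0}$.

*(T5, Optimality gap).* If Assumption 2.3 holds and some starting point is good, then
$$\eta(\hat\theta)-\eta_*\le C(L/\alpha)^2R/\sqrt{n_0}.$$

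The last property holds always.

*(T6, Cost).* The algorithm uses at most $2RNn_0$ environments, $9MdNn_0T$ rollouts and $2RT+1$ communication rounds. If $n_0\ge d$, no pilot is drawn and the learners report only scores. ∎

The remaining work consists of polynomially many distance computations and eigendecompositions. Taking $M=1$, $n_0=\lceil CR^2L^2/\epsilon^4\rceil$ and the smallest allowed $N$ gives the first part of the next corollary. The second part is (T1).

**Corollary 3.3.** Suppose Assumptions 2.1 and 2.2 hold and $0<\epsilon^2<cL$. With probability at least $1-\gamma$, FedHalve achieves $\|\nabla\eta(\hat\theta)\|\le\epsilon$ using
$$O\Big(\frac{dL^2}{\epsilon^4}\log^3(2d)\log\frac{2dL}{\gamma\epsilon^2}\Big)$$
environments and $\tilde O(d^2L^3\epsilon^{-6})$ rollouts. Every algorithm that guarantees $\mathbb E\|\nabla\eta(\hat\theta)\|^2\le\epsilon^2$ needs $\Omega(dL^2\epsilon^{-4})$ environments. ∎

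We next examine the local update of FedGen with an exact evolution-strategies gradient. Let $\bar y$ be the cost averaged over all $n$ environments and, exactly, over their initial states. For a fixed covariance $\Sigma$, consider
$$\theta_k=\theta_{k-1}-\frac{s_k}L\nabla F(\theta_{k-1}),\qquad F(\theta)\triangleq\mathbb E_{w\sim\mathcal N(0,\Sigma)}[\bar y(\theta+w)],\qquad\theta_0=0.\tag{2}$$

**Theorem 3.4** *(Fixed smoothing).* Fix $d\ge2$ and a sequence $s_k\in(0,1/2]$ with $s_k\to0$ and $\sum_ks_k=\infty$. There is $n_1$ such that the following holds for all $n\ge n_1$, $L>0$ and $\Sigma\succeq0$. On some planar problem satisfying Assumptions 2.1 and 2.2, with probability at least $3/4$, every iterate of (2) has
$$\|\nabla\eta(\theta_k)\|^2\ge cLd/\sqrt n.\qquad∎$$

### 3.4 Discussion

*(How many learners).* Suppose each learner holds $n_0\ge d$ environments. By (T1), every algorithm has a worst-case expected gap of at least $c\sqrt{d/|\mathcal V|}\,n_0^{-1/2}$, even with a good start and $L/\alpha=5$. A gap of $\tilde O(n_0^{-1/2})$, the accuracy with which one learner can score one policy, thus requires $\tilde\Omega(d)$ learners. By (T5) and (T6), $RN=\tilde O(d)$ learners suffice when $L/\alpha$ is bounded and a start is good.

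*(Random starts).* If the starts are independent and each is good with probability $p_0$, the gap in (T5) holds with probability at least $1-\gamma-(1-p_0)^M$.

*(Relation to FedGen's bound).* The gap in Theorem 3.7 of [1] contains a free term $\epsilon_2$, and the stated probability is positive only if $\epsilon_2>0.58$. Hence (T1) does not contradict that theorem, but limits what can replace it. In particular, the sampling term $b_\gamma$ of [1] tends to zero as initial states are added to a fixed set of environments. No valid bound on the expected gap can do so.

*(Scope of the example).* Theorem 3.4 covers the step sizes of [1] and every stopping rule. It does not cover adaptation of $\Sigma$ or the exchange of policies between learners.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

We first show that bounded random functions arise as motion planning costs.

**Lemma 4.1.** Let $\phi_E:\mathbb R^d\to[-1/6,1/6]$ be a random continuous function. There is a planar problem whose cost in environment $E$, averaged over the initial state, is $5/6+\phi_E(\theta)$. Only the disturbance depends on $\phi_E$.

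**Proof:** Let $p_E\triangleq1-\mathrm e\,(1/6-\phi_E)\in[0,1]$. Take $\pi_\theta\equiv\theta$, $f(x,u)=x+(1,0)$ and $d_E(x,u)=(0,-p_E(u))$. The obstacle is $\{x_1\ge1,\ x_2<0\}$ and the goal is $\{x_1\ge1,\ x_2\ge0\}$. The initial state is uniform on $\{0\}\times[0,1]$.

The robot arrives at time $1$ with probability $1-p_E(\theta)$ and collides otherwise. Its mean cost is $1-(1-p_E(\theta))/\mathrm e=5/6+\phi_E(\theta)$. ∎

**Proof of (T1):** Let $\kappa\triangleq\Delta_n/4500$ and $\omega^2\triangleq2Ld/\kappa$. Let $\psi_1,\dots,\psi_{2d}$ be the functions $\sin(\omega\theta_j)$ and $\cos(\omega\theta_j)$, $j=1,\dots,d$.

Fix $v\in\{\pm1\}^{2d}$. An environment is a pair $(l,S)$, where $l$ is uniform on $\{1,\dots,2d\}$ and $S\in\{\pm1\}$ has conditional mean $\kappa v_l$. Apply Lemma 4.1 to
$$\phi_E(\theta)=\tfrac1{12}\big(S\psi_l(\theta)-\exp(-3L\|\theta\|^2)\big).$$
The expected cost is
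$$\eta_v(\theta)=\tfrac56-\tfrac1{12}\exp(-3L\|\theta\|^2)+\frac\kappa{24d}\sum_lv_l\psi_l(\theta).$$

*Part (i): The assumptions.* The Hessian of the second term is $\frac L2\exp(-3L\|\theta\|^2)(I-6L\theta\theta^\top)$. Its norm is at most $L/2$, and it is at least $0.33LI$ on $\mathcal B(0,1/(5\sqrt L))$. The Hessian of the third term is diagonal, with norm at most $\sqrt2\kappa\omega^2/(24d)<0.12L$. So $\eta_v$ is $L$-smooth everywhere and $(L/5)$-strongly convex on that ball.

The third term is periodic, and the second is negative and vanishes at infinity. Hence a global minimizer $\theta_*$ exists. The third term has magnitude at most $\sqrt2\kappa/24$, so $\eta_v(\theta_*)\le\eta_v(0)$ gives
$$1-\exp(-3L\|\theta_*\|^2)\le\sqrt2\kappa.$$
This implies $L\|\theta_*\|^2\le\kappa\le1/4500$. Therefore $\mathcal B(\theta_*,r)$ lies in the ball of strong convexity, Assumption 2.3 holds, and the origin is a good start.

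*Part (ii): The bound.* Draw $v$ uniformly. Initial states carry no information about $v$. Given the $n$ environments, the $v_l$ are independent. Denote their conditional means by $m_l$.

Condition on the sampled indices, and suppose $l$ occurs $n_l$ times. The expectation of $|m_l|$ is then the total variation distance between the laws of these $n_l$ signs under $v_l=1$ and $v_l=-1$. Each sign contributes Kullback–Leibler divergence $\kappa\log\frac{1+\kappa}{1-\kappa}\le4\kappa^2$. Pinsker's and Jensen's inequalities give
$$\mathbb E[m_l^2]\le\mathbb E|m_l|\le\kappa\sqrt{2\mathbb E[n_l]}=\kappa\sqrt{n/d}\le1/4.$$

Let $l,l'$ index the sine and cosine of coordinate $j$. Given the data and $\hat\theta$, the variance of $\partial_j\eta_v(\hat\theta)$ is
$$\Big(\frac{\kappa\omega}{24d}\Big)^2\big[(1-m_l^2)\cos^2(\omega\hat\theta_j)+(1-m_{l'}^2)\sin^2(\omega\hat\theta_j)\big]\ge\Big(\frac{\kappa\omega}{24d}\Big)^2(1-m_l^2-m_{l'}^2).$$
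Taking expectations and summing over $j$ yields
$$\mathbb E\|\nabla\eta_v(\hat\theta)\|^2\ge\frac d2\Big(\frac{\kappa\omega}{24d}\Big)^2=\frac{\kappa L}{576}.$$
The same inequality holds for some fixed $v$. For that $v$, the bound on the gap follows from (1). ∎

**Proof of (T2):** Let $y$ be the average cost of the $n$ samples and $\beta\triangleq\sqrt{dn}$. Draw $\hat\theta$ with density proportional to $\exp(-H)$, where $H(\theta)\triangleq\beta y(\theta)+\sqrt L\|\theta\|$.

For the analysis, define $\Phi(\theta)\triangleq\theta-\nabla\eta(\theta)/(2L)$. It satisfies $\|\Phi(\theta)-\Phi(\theta')\|\ge\|\theta-\theta'\|/2$, so taking preimages multiplies volume by at most $2^d$. For every data set, therefore,
$$\mathbb E\exp\big(H(\hat\theta)-H(\Phi(\hat\theta))\big)=\frac{\int\exp(-H\circ\Phi)}{\int\exp(-H)}\le2^d.$$
By (1), $\sqrt L\|\Phi(\theta)-\theta\|\le1$. Jensen's inequality now gives
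$$\mathbb E[y(\hat\theta)-y(\Phi(\hat\theta))]\le(d\log2+1)/\beta\le2d/\beta.$$

Replace sample $\xi_i$ by an independent copy. The density changes by a factor of at most $\exp(2\beta/n)$, so the law of $\hat\theta$ changes by at most $2\beta/n$ in total variation. The expectation of $J(\hat\theta;\xi_i)-J(\Phi(\hat\theta);\xi_i)\in[-1,1]$ thus changes by at most $4\beta/n$. After the replacement, the output is independent of $\xi_i$ and has the same marginal law. Averaging over $i$, we obtain
$$\mathbb E[\eta(\hat\theta)-\eta(\Phi(\hat\theta))]\le2d/\beta+4\beta/n=6\sqrt{d/n}.$$
Smoothness gives $\eta(\theta)-\eta(\Phi(\theta))\ge3\|\nabla\eta(\theta)\|^2/(8L)$. This proves the claim for $n\ge d$, and (1) covers $n<d$. ∎

### 4.2 Proof of Theorem 3.2

Section 4.2.1 analyzes one level at a fixed point. Section 4.2.2 extends the analysis to the points that the algorithm visits. We use four standard facts.

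- **(F1, Poincaré inequality; see [6]).** Let $m\ge2$. A $C^1$ function on the unit sphere of $\mathbb R^m$ with mean zero and gradient norm at most $\tau$ has second moment at most $\tau^2/(m-1)$.
- **(F2, Berry–Esseen theorem [16]).** Let $Y$ be centered with variance $\sigma^2>0$. The distribution function of the standardized sum of $n_0$ independent copies is within $\mathbb E|Y|^3/(\sigma^3\sqrt{n_0})$ of the standard normal one.
- **(F3, Matrix Chernoff bound [17]).** Let $X_1,\dots,X_N$ be i.i.d. positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $b$. Then $\frac1N\sum_jX_j\succeq I/2$ except with probability at most $m\exp(-N/(8b))$.
- **(F4, Vapnik–Chervonenkis inequality [18]).** For $N\ge Cm$ i.i.d. points in $\mathbb R^m$, the empirical mass of every half-space is within $1/16$ of its probability, except with probability at most $\exp(-cN)$.

#### 4.2.1 Preliminary results

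Fix $\theta$ and a subspace $V$ of dimension $m\ge1$. Denote $\mu\triangleq P_V\nabla\eta(\theta)$. Let $g\triangleq Dy$, where $y$ is the score of a random batch and the frame is independent of it. The first lemma is a version of estimates in [6, 9].

**Lemma 4.2.** It holds that
$$\|DJ(\cdot\,;\xi)\|^2\le\frac m{4\delta^2},\qquad\mathbb E\|D\eta-\mu\|^2\le2\tau^2,\qquad\mathbb E\|g-\mu\|^2\le3m\tau^2.$$

**Proof:** Each coordinate of $DJ$ in the frame has magnitude at most $1/(2\delta)$. This gives the first bound.

For $e\in V$, define
$$\zeta(e)\triangleq\frac{\eta(\theta+\delta e)-\eta(\theta-\delta e)}{2\delta}-\langle\nabla\eta(\theta),e\rangle.$$
The function $\zeta$ is odd, and its gradient has norm at most $L\delta=\tau$ on the unit ball. Moreover, $D\eta-\mu=\sum_j\zeta(e_j)e_j$. For $m\ge2$, (F1) gives $\mathbb E\|D\eta-\mu\|^2\le m\tau^2/(m-1)\le2\tau^2$. For $m=1$, we use $|\zeta(e_1)|\le\tau$.

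Given the frame, each coordinate of $Dy-D\eta$ is centered, with variance at most $1/(4\delta^2n_0)=\tau^2/4$. Hence $\mathbb E\|g-\mu\|^2\le m\tau^2/4+2\tau^2\le3m\tau^2$. ∎

Call a subspace $U\subseteq V$ *admissible* if
$$P\big(\langle u,g-\mu\rangle\ge-8\tau\big)\ge1/8\quad\text{for every unit }u\in U.\tag{3}$$
This is a deterministic property of $(\theta,V,U)$. It allows the variance in direction $u$ to be much larger than $\tau^2$.

**Lemma 4.3.** If $m\le n_0$, then $V$ is admissible. If $m>n_0$, the subspace $U$ of Step 1 is admissible except with probability at most $d\exp(-N/(8d))$.

**Proof:** *Case 1: $m\le n_0$.* Fix a unit $u\in V$ and condition on the frame. Then $X\triangleq\langle u,Dy-D\eta\rangle$ is an average of $n_0$ i.i.d. centered variables of magnitude at most $\sqrt m/\delta$. Let $s$ be the standard deviation of $X$.

If $s\ge4\tau$, the error in (F2) is at most $\sqrt m/(\delta n_0s)\le\tau/s\le1/4$, so $P(X\ge0)\ge1/4$. If $s<4\tau$, Cantelli's inequality gives $P(X\ge-4\tau)\ge1/2$. Thus $P(X\ge-4\tau)\ge1/4$ for every frame. By Lemma 4.2, $\|D\eta-\mu\|>4\tau$ with probability at most $1/8$. This proves (3).

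*Case 2: $m>n_0$.* Here $m\ge2$. Let $A\triangleq\mathbb E[a_1a_1^\top]$, viewed as an operator on $V$. Since $\|a_j\|^2\le m/4$, the matrices
$$(A+I)^{-1/2}(a_ja_j^\top+I)(A+I)^{-1/2}$$
have mean $I$ and norm at most $m/4+1\le d$. By (F3), $A+I\preceq2(\hat A+I)$ except with the stated probability.

The trace of $\hat A$ is at most $m/4$. So every unit $u\in U$ has $u^\top\hat Au\le(m/4)/(\lfloor m/4\rfloor+1)\le1$, and hence $u^\top Au\le3$. Conditioning on the frame as in Lemma 4.2 gives
$$\mathbb E\langle u,g-\mu\rangle^2\le\frac{u^\top Au}{\delta^2n_0}+2\tau^2\le5\tau^2.$$
Markov's inequality yields (3). ∎

The next lemma shows that the batches are accurate where they agree.

**Lemma 4.4.** Fix an admissible $U$. Let $g_1,\dots,g_N$ be independent copies of $g$, with $N\ge Cd$. Except with probability at most $2\exp(-cN)$, Steps 3 and 4 give
$$\|P_W(\bar g-\mu)\|\le322\tau.$$

**Proof:** By Lemma 4.2, $\|g_i-\mu\|^2>192m\tau^2$ with probability at most $1/64$. We combine Hoeffding's inequality with (F4) and (3). Except with probability at most $2\exp(-cN)$, both of the following hold.

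- (a) At least $31N/32$ indices satisfy $\|g_i-\mu\|^2\le192m\tau^2$.
- (b) For every unit $u\in U$, at least $N/16$ indices satisfy $\langle u,g_i-\mu\rangle\ge-8\tau$.

Any two points in (a) are at squared distance at most $768m\tau^2$. The ball chosen in Step 3 therefore has squared radius at most $768m\tau^2$, and this also bounds the trace of $Q$. Since $\dim U\ge3m/4$, at least
$$\dim U-\lceil m/2\rceil+1>m/4$$
eigenvalues of $Q$ are no smaller than its $\lceil m/2\rceil$-th smallest one. Hence $Q(u)\le3072\tau^2$ for every unit $u\in W$.

Let $z\triangleq\|P_W(\mu-\bar g)\|$, and suppose $z>8\tau$. Take $u=P_W(\mu-\bar g)/z$. At least $N/32$ of the indices in (b) lie in $\mathcal I$. Each of them satisfies
$$\langle u,g_i-\bar g\rangle=\langle u,g_i-\mu\rangle+z\ge z-8\tau.$$
Thus $(z-8\tau)^2/32\le Q(u)\le3072\tau^2$, which gives $z\le322\tau$. ∎

#### 4.2.2 Proof of (T3) and (T4)

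Condition on the starting points. Let $\mathcal G$ be the union, over the runs, of the grid points within distance $3T/\sqrt L$ of the start. In one run, each coordinate of these points takes at most $1+6T\sqrt{Ld}/\epsilon_0\le2dn_0$ values. So
$$|\mathcal G|\le M(2dn_0)^d.$$

*Part (i): Reused batches.* The dimension at each level is deterministic. We may therefore draw in advance all pilot samples and one Haar orthogonal matrix per frame. A frame is obtained by applying its matrix to a measurably chosen basis of $V$. This defines the gradient estimation of each run and iteration at *every* point $\theta$, whether or not it is visited.

Fix a run, an iteration, a point $\theta\in\mathcal G$ and a level $\ell$. The resulting $V$ and $U$ depend only on the earlier levels and the current pilot. They are independent of the batches of level $\ell$ and of their frames. By Lemma 4.4, the event
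$$\{U\text{ is admissible and }\|P_W(\bar g-\mu)\|>322\tau\}$$
has probability at most $2\exp(-cN)$. There are at most $MT|\mathcal G|R$ such events, with $T\le n_0$ and $R\le d$. For large $C_0$, their union has probability at most $\gamma/3$.

*Part (ii): Pilots.* Along an actual run, $\theta$ and $V$ are determined before the current pilot is used, and are independent of it. Lemma 4.3 therefore applies conditionally, with no union over $\mathcal G$. All subspaces $U$ that actually occur are admissible, except with probability at most $MTRd\exp(-N/(8d))\le\gamma/3$.

Exclude the failures in parts (i) and (ii). Since $W\subseteq V$, we have $P_W\mu=P_W\nabla\eta(\theta)$. The $R$ subspaces $W$ are orthogonal and span $\mathbb R^d$. Hence every visited point $\theta\in\mathcal G$ satisfies
$$\|G-\nabla\eta(\theta)\|\le322\sqrt R\,\tau=\epsilon_0.\tag{4}$$

*Part (iii): Descent.* Suppose a run moves from $\theta\in\mathcal G$ to $\theta'$, and let $G'\triangleq L(\theta-\theta')$. Rounding displaces a point by at most $\epsilon_0/(2L)$. By (4) and the stopping test,
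$$\|G'-\nabla\eta(\theta)\|\le\tfrac32\epsilon_0,\qquad\|\nabla\eta(\theta)\|\ge3\epsilon_0.$$
Smoothness and (1) then give
$$\eta(\theta')\le\eta(\theta)-\frac{\|\nabla\eta(\theta)\|^2-\|G'-\nabla\eta(\theta)\|^2}{2L}\le\eta(\theta)-\frac{3\epsilon_0^2}L,\tag{5}$$
$$\|\theta'-\theta\|\le\frac{3\|\nabla\eta(\theta)\|}{2L}\le\frac3{\sqrt L}.\tag{6}$$

By (6) and induction, every run stays in $\mathcal G$. Since $3T\epsilon_0^2/L>1$ and $\eta\in[0,1]$, inequality (5) rules out $T$ consecutive moves. This proves (T3). At a stopping point, (4) gives $\|\nabla\eta\|\le5\epsilon_0$. Since $\tau^2=L/\sqrt{n_0}$, (T4) follows. ∎

#### 4.2.3 Proof of (T5)

Integrating Assumption 2.3 along rays gives $\eta(\theta)-\eta_*\ge\frac\alpha2\|\theta-\theta_*\|^2$ on $\mathcal B(\theta_*,r)$. A good start lies in this ball, because $\alpha\le L$, and its gap is at most $\alpha r^2/18$. By (5), all later points of its run have at most this gap.

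An iterate of this run that lies in the ball is therefore within $r/3$ of $\theta_*$. Its gradient has norm at most $Lr/3$, so by (6) its next move has length at most $r/2$. By induction, the run never leaves the ball. Its final point satisfies $\alpha\|\theta-\theta_*\|\le5\epsilon_0$, and thus has gap at most $25L\epsilon_0^2/(2\alpha^2)$.

The average score uses $RNn_0$ independent samples. By Hoeffding's inequality, it is within $n_0^{-1/2}$ of $\eta$ on all of $\mathcal G$, except with probability at most $2|\mathcal G|\exp(-2RN)\le\gamma/3$. Selection then adds at most $2n_0^{-1/2}$ to the gap. The three failure probabilities sum to at most $\gamma$. ∎

#### 4.2.4 Proof of (T6)

The batches contain $RNn_0$ samples, and the pilots contain at most $RNT\le RNn_0$. A level of dimension $m$ uses at most $2mN(n_0+1)$ rollouts and two rounds. The dimensions sum to at most $2d$, so one iteration of one run uses at most $8dNn_0$ rollouts. Selection uses $MRNn_0$ rollouts and one round. If $n_0\ge d$, Step 1 never draws a pilot. ∎

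### 4.3 Proof of Theorem 3.4

Work in an eigenbasis of $\Sigma$, with standard deviations $\sigma_1\le\dots\le\sigma_d$. Let $p\triangleq\lfloor d/2\rfloor$ and $h^2\triangleq1/(L\sqrt n)$, and assume $n\ge d^2$. We show that wide smoothing is biased and narrow smoothing overfits. Both problems are obtained from Lemma 4.1.

*Case 1: $\sigma_{p+1}>h$.* Let $\rho^2\triangleq dh^2/6$. Then $\sum_{j\ge2}\sigma_j^2/\rho^2\ge3$, so
$$\lambda\triangleq\prod_{j\ge2}(1+\sigma_j^2/\rho^2)^{-1/2}\le1/2.$$
Use the deterministic function $\phi_E(\theta)=\frac{L\rho^2}5\Psi(\theta/\rho)$, where
$$\Psi(x)\triangleq x_1\exp(-x_1^2/2)\Big(\exp\Big(-\tfrac12\sum_{j\ge2}x_j^2\Big)-\lambda\Big).$$
We have $|\phi_E|\le d/(30\sqrt n)\le1/6$. In any dimension, the Hessian of $x_1\exp(-\|x\|^2/2)$ has norm at most $(3\|x\|+\|x\|^3)\exp(-\|x\|^2/2)<3$. Hence $\|\nabla^2\Psi\|\le4.5$, and $\eta$ is $L$-smooth.

At $x=w/\rho$, the factor $x_1\exp(-x_1^2/2)$ and the bracket are independent and both have mean zero. Therefore $\nabla F(0)=0$, and (2) stays at the origin. However,
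$$\|\nabla\eta(0)\|^2\ge L^2\rho^2/100=Ld/(600\sqrt n).$$

*Case 2: $\sigma_{p+1}\le h$.* Write the first $p+1$ coordinates of $\theta$ as $h(t,a_1,\dots,a_p)$, and let $\nu\triangleq\sqrt{p/n}/1000$. An environment is a uniform pair $(j,S)\in\{1,\dots,p\}\times\{\pm1\}$, with
$$\phi_E=-\tfrac1{12}\sin(\nu t)-\tfrac S{36}(2+\cos t)\sin a_j.$$
Then $|\phi_E|\le1/6$, and $\eta=\frac56-\frac1{12}\sin(\nu t)$ is $L$-smooth.

Let $Z_j$ be $n^{-1/2}$ times the sum of the sampled signs with index $j$. Gaussian smoothing multiplies each sinusoid by a constant. So there are $\lambda_0\in(0,1]$ and $\lambda,\lambda_1,\dots,\lambda_p\in[0.6,1]$ such that (2) reads
$$a_j\leftarrow a_j+s_k(2+\lambda\cos t)\,b_j\cos a_j,$$
$$t\leftarrow t+s_k\Big(\frac{\lambda_0\sqrt p}{12000}\cos(\nu t)-\lambda B\sin t\Big),\tag{7}$$
where $b_j\triangleq\lambda_jZ_j/36$ and $B\triangleq\sum_jb_j\sin a_j$.

We have $\mathbb E\sum_jZ_j^2=1$. For large $n$, the central limit theorem gives $P(|Z_j|<1/(10\sqrt p))\le0.1$. By Markov's inequality, with probability at least $3/4$, both $\sum_jZ_j^2\le576$ and at least $p/2$ indices have $|b_j|\ge1/(600\sqrt p)$. We work on this event. After reflecting coordinates, we may assume $0\le b_j\le2/3$.

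Since $s_k(2+\lambda\cos t)b_j\le1$, each $a_j$ is nondecreasing and stays in $[0,\pi/2]$. While $a_j<\pi/6$, it grows by at least $s_kb_j/2$ per step. Hence there is $k_0$, depending only on $d$ and $(s_k)$, such that for all $k\ge k_0$,
$$\lambda B\ge\sqrt p/4000,\qquad s_k\sqrt p\le1.$$

At all times $B\le\frac23\sqrt p$, so each step of $t$ has length at most $s_k\sqrt p$. After $k_0$, (7) decreases $t$ whenever $\sin t\ge1/2$ and increases it whenever $\sin t\le-1/2$. These intervals have length $2\pi/3>1$, so a step cannot jump over them. Consequently, $|t|\le k_0\sqrt p+8$ at all times.

This bound does not depend on $n$, $L$ or $\Sigma$. For large $n$, every iterate therefore has $|\nu t|\le\pi/3$, and
$$\|\nabla\eta(\theta_k)\|^2\ge\frac{\nu^2}{576h^2}\ge\frac{cLd}{\sqrt n}.\qquad∎$$

## 5 Conclusion

When costs are bounded and only their expectation is smooth, $\Theta(dL^2\epsilon^{-4})$ environments are necessary and sufficient for $\epsilon$-stationarity at small $\epsilon$. FedHalve reaches this limit in polynomial time, up to logarithmic factors, by using the disagreement among learners to decide where to measure again. Its constants are large, and we have not evaluated it experimentally. We leave open whether the logarithmic factors can be removed in polynomial time, and what the best dependence of the optimality gap on $L/\alpha$ is.
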